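\documentclass[sigconf,nonacm]{acmart}

\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[ruled,vlined,algosection]{algorithm2e}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HATT}{\mathrm{HATT}}

\begin{document}
\title{Sharp Convergence Rates for Hoeffding Anytime Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how quickly Hoeffding Anytime Tree (HATT), the algorithm behind Extremely Fast Decision Tree, approaches the asymptotic batch tree. HATT was known to converge in probability when no information gains are tied. We prove that it then converges almost surely and exponentially fast. On distributions of full support, no learner that always converges to the batch tree has a better error exponent, even if it stores the whole stream. We also remove the assumption on ties. With $k\ge1$ nested ties, the error probability after $t$ examples is $O(\ln^{k-1}t/t)$; under full support this order cannot be lowered, and almost sure convergence fails. A small change to the split rule gives almost sure convergence on every distribution, at any prescribed subexponential rate.
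\end{abstract}

\maketitle

\section{Introduction}

We give a sharp convergence analysis of Hoeffding Anytime Tree (HATT), the stream learner of Manapragada, Webb and Salehi \cite{efdt}. Their main theoretical result \cite[Lemma 3.3]{efdt} is that HATT converges in probability to the asymptotic batch tree, provided that no two attributes have the same information gain. It gives no rate, and the accompanying discussion suggests that the convergence is not almost sure.

HATT discards a whole subtree, with all its statistics, whenever it revises a split. One might therefore expect it to fall well behind a learner that keeps every example. Without ties, it loses nothing on the exponential scale. Theorem~\ref{thm:exp} proves almost sure convergence, an explicit error exponent $E$, a matching limit on all competing learners, and a finite-sample bound.

Ties change the picture. Tied attributes can displace each other forever, and each exchange restarts the subtree beneath them. Theorem~\ref{thm:ties} shows that HATT nevertheless finds a batch tree with probability tending to one on \emph{every} distribution. The rate depends on one integer, the tie depth $k$. Under full support, the expected number of the first $t$ steps spent on an incorrect tree is $\Theta(\ln^k t)$, and HATT is eventually correct almost surely if and only if $k=0$.

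Theorem~\ref{thm:ordered} removes this weakness at no extra order of cost. A variant, Ordered HATT, settles on one fixed batch tree on every distribution and keeps the exponent $E$ when $k=0$. Table~\ref{tab:summary} collects the upper bounds. In Section~\ref{sec:performance} we will see that the two rules already differ on a noiseless conjunction.

\begin{table}[t]
\caption{Upper bounds on the probability of an incorrect tree after $t$ examples. Here $\omega(t)=o(t)$ is arbitrary.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Setting & Previously \cite{efdt,eager} & This paper\\
\midrule
HATT, no ties & $o(1)$ & $e^{-Et+o(t)}$\\
HATT, tie depth $k\ge1$ & none & $O(\ln^{k-1}t/t)$\\
Ordered HATT, any ties & -- & $e^{-\omega(t)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:bg}

HATT inherits its threshold from the Hoeffding Tree (HT) of Domingos and Hulten \cite{ht}. After $n$ examples at a node, it is
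\[
\epsilon_n=a/\sqrt n,\qquad a=R\sqrt{\ln(1/\delta)/2},
\]
where $\delta\in(0,1)$ is fixed and $R=\ln c$ for $c\ge2$ classes. We never assume that $\epsilon_n$ is a valid confidence radius.

\textbf{Streams and nodes}: Examples $(X_1,\dots,X_d,Y)$ are drawn i.i.d.\ from $P$. Each attribute is nominal, with between $2$ and $v$ values. A node $u$ is a sequence of attribute--value tests on distinct attributes. We write $p_u$ for the probability that an example reaches $u$, and $P_u$ for its law given that it does. The set $A_u$ holds the attributes not yet tested. We allow a depth limit $D\le d$, at which $A_u$ is declared empty; $D=d$ means no limit.

A \emph{decision} at $u$ is a member of $A_u$ or the null split $\emptyset$. The gain $G_i(Q)$ is the mutual information of $X_i$ and $Y$ under $Q$, in nats, and $G_\emptyset=0$.

\textbf{Batch trees}: An \emph{asymptotic batch tree} is grown from the root. A node $u$ is a leaf if $p_u=0$ or no decision has positive gain under $P_u$. Otherwise it splits on a member of
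\[
O_u=\operatorname*{arg\,max}_{i\in A_u}G_i(P_u).
\]
The batch tree that always takes the smallest index is $DT_*=DT_*(P)$. A node is \emph{active} if it is internal in some batch tree. Outside Section~\ref{sec:ordered} we assume that the root is active, since there is otherwise nothing to prove.

A tree is \emph{correct} if each active node $u$ that it contains splits on a member of $O_u$. Equivalently, it is a batch tree, possibly with further splits below the leaves. Such splits must be allowed because HATT never returns to the null split: empirical gains are nonnegative. As in \cite{efdt}, convergence concerns splits and not leaf labels.

The assumption of \cite{efdt}, whose algorithm counts the null split among the attributes, is that distinct decisions have distinct gains at reachable impure nodes. Every leaf of $DT_*$ is then unreachable, pure, or out of attributes, and HATT never splits such a node. \emph{Under that assumption, HATT is correct exactly when it equals $DT_*$.}

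\textbf{Tie depth}: An active node $u$ is \emph{tied} if $|O_u|\ge2$. The \emph{tie depth} $k$ of $P$ is the largest number of tied strict ancestors of an active node. The assumption of \cite{efdt} implies $k=0$.

\textbf{Competing learners}: A distribution is \emph{generic} if it has full support and distinct decisions have distinct gains at every node. A learner may be randomized and use unlimited time and memory. It is \emph{consistent} if, for every generic $Q$, its output on a stream from $Q$ equals $DT_*(Q)$ with probability tending to one. It is \emph{universally consistent} if this holds for every $Q$.

\textbf{Concentration}: Let $Q_n$ be the empirical law of $n$ independent draws from a law $\mu$ on $K$ points, and let $\|\cdot\|$ be the maximum norm. We use four known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\Pr(Q_n\in B)\le(n+1)^K\exp(-n\inf_{Q\in B}\KL(Q\|\mu))$ for every set $B$ \cite[Ch.~11]{coverthomas}.
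\item $\Pr(\|Q_n-\mu\|\ge x)\le2Ke^{-2nx^2}$ \cite{hoeffding}.
\item $\Ex\exp(n\KL(Q_n\|\mu)/2)\le2^{K-1}$ \cite{agrawal}.
\item If $\Ex e^{|\xi|/b}\le2$ and $0<x\le b$, the average of $n$ independent copies of $\xi$ differs from $\Ex\xi$ by $x$ or more with probability at most $2e^{-\gamma nx^2/b^2}$, for an absolute $\gamma>0$ \cite[Sec.~2.8]{vershynin}.
\end{enumerate}
Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. Unless called absolute, they may depend on $P$, $\delta$ and other fixed parameters, but never on time or sample size.

\section{Hoeffding Anytime Tree}

Each node holds a decision $\sigma$, initially $\emptyset$, and attribute--value--class counts for the $n$ examples it has received. These counts determine every $G_j(Q_n)$, where $Q_n$ is the empirical law of those examples. An arriving example is routed through the current tree, and each node on its path runs Algorithm~\ref{alg:node}. A node keeps its own counts when its decision changes, and new children start with the next example. The tree after $t$ examples is $\HATT^t$.

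\begin{algorithm}
\DontPrintSemicolon
Add the example to the counts of $u$ and increment $n$\;
Let $i$ be the first decision maximizing $G_i(Q_n)$\;
\If{$G_i(Q_n)-G_\sigma(Q_n)>\epsilon_n$}{
  Install $i$: set $\sigma\leftarrow i$ and discard everything below $u$\;
  Give $u$ one empty leaf for each value of $X_i$\;
}
\caption{The HATT update at a node $u$ \cite{efdt}}\label{alg:node}
\end{algorithm}

The decision $\sigma_n$ after $n\ge1$ examples always satisfies
\begin{equation}\label{eq:inv}
G_{\sigma_n}(Q_n)\ge\max_jG_j(Q_n)-\epsilon_n .
\end{equation}

The last revision of a node is not a stopping time, so the examples that follow it cannot be treated as a fresh sample. We work with fixed starting times instead. The \emph{copy of $u$ born at time $s$} runs Algorithm~\ref{alg:node} forever on the examples after time $s$ that satisfy the tests of $u$, whether or not HATT creates or keeps such a node. Each actual node agrees with the copy born at its creation time.

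At \emph{age} $r$, that is, at time $s+r$, a copy has received $n\sim\mathrm{Bin}(r,p_u)$ examples. They are i.i.d.\ from $P_u$ and independent of their arrival times. Moreover,
\begin{equation}\label{eq:thin}
\Ex e^{-\theta n}=(1-p_u+p_ue^{-\theta})^r,
\end{equation}
which is at most $e^{-p_u\theta r/2}$ for $0\le\theta\le1$. For active $u$, put
\begin{align*}
g_u(r)&=\Pr(\text{the decision at age $r$ is not in $O_u$}),\\
f_u(r)&=\Pr(\text{the decision changes at age $r$}),\quad f_u(0)=0.
\end{align*}

When one node is under discussion we write $\mu=P_u$. On the support of $\mu$, define
\[
\psi_i(x,y)=\ln\frac{\mu(X_i=x_i,\,Y=y)}{\mu(X_i=x_i)\,\mu(Y=y)} .
\]
For $Q$ carried by that support, expanding logarithms gives
\begin{equation}\label{eq:expand}
G_i(Q)-G_i(\mu)=\Ex_Q\psi_i-\Ex_\mu\psi_i+\kappa_{X_iY}-\kappa_{X_i}-\kappa_Y ,
\end{equation}
where each $\kappa$ is the divergence of the indicated marginal of $Q$ from that of $\mu$. Among such $Q$, the function $G_i$ is smooth near $\mu$ and has gradient $\psi_i$ at $\mu$. Also $\Ex_\mu\psi_i=G_i(\mu)$.

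\subsection{Convergence}

We treat one node first and then the whole tree. For active $u$, let
\[
\Gamma_u(Q)=\max_{i\in O_u}G_i(Q)-\max_{j\notin O_u}G_j(Q),
\]
where $j$ ranges over decisions, including $\emptyset$. The gap at $u$ is $\Delta_u=\Gamma_u(P_u)>0$. Define
\begin{align*}
J_u&=\min\{\KL(Q\|P_u):\Gamma_u(Q)\le0\},\\
E_u&=-\ln\bigl(1-p_u+p_ue^{-J_u}\bigr),\qquad E=\min_{u\text{ active}}E_u .
\end{align*}
The constraint set is compact, excludes $P_u$, and contains the point masses. Hence $0<E<\infty$.

\begin{lemma}\label{lem:node}
Let $u$ be active, $J<J_u$ and $E'<E_u$. Then
\[
\Pr(\sigma_n\notin O_u)\le Ce^{-Jn},\qquad g_u(r)\le Ce^{-E'r}.
\]
If $u$ is not tied, then also $f_u(r)\le Ce^{-E'r}$.
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $\sigma_n\notin O_u$ implies $\Gamma_u(Q_n)\le\epsilon_n$. By compactness and continuity, the minimum of $\KL(Q\|P_u)$ subject to $\Gamma_u(Q)\le\epsilon$ tends to $J_u$ as $\epsilon\to0$. So (F1) gives the first bound. Taking $J$ close to $J_u$ and applying \eqref{eq:thin} gives the second. If $|O_u|=1$, then $f_u(r)\le g_u(r-1)+g_u(r)$.
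\end{proof}

\begin{lemma}\label{lem:restart}
Write $u_0,\dots,u_h=w$ for the path from the root to an active node $w$. The probability that $\HATT^t$ is incorrect is at most
\begin{equation}\label{eq:conv}
\sum_{w\text{ active}}\ \sum_{r_0+\dots+r_h=t}g_w(r_h)\prod_{l<h}f_{u_l}(r_l).
\end{equation}
\end{lemma}

\begin{proof}
An incorrect tree contains an active $w$ whose decision is outside $O_w$. Let $0=s_0<\dots<s_h\le t$ be the creation times of the nodes on its path. For $l<h$, the copy of $u_l$ born at $s_l$ changes its decision at time $s_{l+1}$. The copy of $w$ born at $s_h$ has a decision outside $O_w$ at time $t$. For \emph{fixed} $s_1,\dots,s_h$, these $h+1$ events depend on disjoint blocks of the stream, so they are independent. Sum over $w$ and these times.
\end{proof}

To bound other learners, we need nearby generic distributions on which the answer is different.

\begin{lemma}\label{lem:perturb}
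Let $Q$ give $u$ positive probability, and let $j\in A_u$ and $I\subseteq A_u\setminus\{j\}$. If $G_j(Q_u)\ge G_i(Q_u)$ for all $i\in I$, then $Q$ is a limit of generic distributions for which all these inequalities are strict.
\end{lemma}

\begin{proof}
We alter only examples that reach $u$, using a small $\theta>0$. If $G_j(Q_u)>0$, then with probability $\theta$ redraw the attributes in $I$ uniformly. This leaves $G_j$ unchanged. Mutual information is convex in the channel from $Y$ to $X_i$, so each $G_i$ with $i\in I$ falls to at most $1-\theta$ times its value.

If $G_j(Q_u)=0$, all the gains in question vanish. With probability $\theta$ redraw $Y$ uniformly; the gains stay zero and every class now occurs. Then, with probability $\theta$, overwrite $X_j$ by a fixed nonconstant function of $Y$. This makes $G_j$ positive and leaves the others zero.

Strict inequalities survive small perturbations, so it remains to see that generic distributions are dense. At any node, the difference of the gains of two distinct decisions is real analytic on the connected set of full-support distributions. It is not identically zero, as the overwriting step applied to the uniform distribution shows. Its zero set is therefore nowhere dense, and there are finitely many such sets.
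\end{proof}

\begin{theorem}\label{thm:exp}
Let $P$ have tie depth $k=0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Almost surely $\HATT^t$ is correct for all large $t$, and
\[
\Pr(\HATT^s\text{ is incorrect for some }s\ge t)\le e^{-Et+o(t)}.
\]
\item If $P$ has full support, every universally consistent learner is incorrect at time $t$ with probability at least $e^{-Et-o(t)}$. If also $A_u\ne O_u$ at some active $u$ with $E_u=E$, the same holds for every consistent learner, including HATT.
\item Let $N$ be the number of active nodes, and put
\[
m_u=\frac{a^2+R^2}{\Delta_u^2}+\frac{vc}{\Delta_u},\qquad
\Lambda=\max_{w\text{ active}}\ \sum_{l=0}^{h}\frac{m_{u_l}}{p_{u_l}},
\]
where $u_0,\dots,u_h$ is the path to $w$. There is an absolute $C$ such that, for each $\eta\in(0,1)$, with probability at least $1-\eta$ the tree $\HATT^t$ is correct for all $t\ge C\Lambda\ln(dN\Lambda/\eta)$.
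\end{enumerate}
\end{theorem}

The extra condition in (b) asks only that a wrong attribute be available at a hardest node. It holds for every generic $P$ when $D<d$.

\begin{proof}
(a) No strict ancestor of an active node is tied. For $E'<E$, Lemma~\ref{lem:node} therefore bounds each term of \eqref{eq:conv} by $Ce^{-E't}$. There are at most $N(t+1)^d$ terms. Sum over all times from $t$ on, and let $E'\uparrow E$. The resulting bound tends to zero, which gives the almost sure statement. In particular, HATT is consistent.

(b) Take $u$ with $E_u=E$, and with $A_u\neq O_u$ if possible. Let $Q^*$ attain $J_u$, and put $q=p_ue^{E-J_u}$, so that $1-q=(1-p_u)e^{E}$. Let $Q$ draw from $Q^*$ with probability $q$, and otherwise from $P$ conditioned on not reaching $u$. The chain rule gives
\[
\KL(Q\|P)=q(E-J_u)+qJ_u+(1-q)E=E .
\]
Since $k=0$, every tree correct for $P$ contains $u$ and splits it on a member of $O_u$.

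Suppose $A_u\ne O_u$. As $\Gamma_u(Q^*)\le0$ and gains are nonnegative, some attribute $j\in A_u\setminus O_u$ has $G_j(Q^*)\ge G_i(Q^*)$ for all $i\in O_u$. Lemma~\ref{lem:perturb} supplies generic $Q'$, arbitrarily near $Q$, for which $DT_*(Q')$ is incorrect for $P$. Suppose instead that $A_u=O_u$. Then all gains vanish under $Q^*$, so $DT_*(Q)$ is incorrect for $P$, and we take $Q'=Q$.

Let $\alpha_t$ and $\beta_t$ be the probabilities, under $Q'$ and $P$ respectively, that the learner's tree at time $t$ is incorrect for $P$. In either case the assumed consistency gives $\alpha_t\to1$. By data processing,
\[
t\,\KL(Q'\|P)\ge\alpha_t\ln(1/\beta_t)-\ln2 .
\]
Thus $\limsup t^{-1}\ln(1/\beta_t)\le\KL(Q'\|P)$. Since $P$ has full support, the right side tends to $E$ as $Q'\to Q$.

(c) All constants in this part are absolute. We have $\Ex_\mu e^{-\psi_i}\le1$ and
\[
\Ex_\mu e^{\psi_i}=\sum_{y}\sum_{x_i}\mu(x_i\mid y)\,\mu(y\mid x_i)\le c .
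\]
By Jensen's inequality, (F4) applies to $\psi_i$ with $b=\log_2(c+1)$, and $\Delta_u\le R\le b\le3R$.

Let $n\ge32m_u$, so that $\epsilon_n\le\Delta_u/2$. If $\sigma_n\notin O_u$, some $G_i(Q_n)$ differs from $G_i(\mu)$ by at least $\Delta_u/4$. In \eqref{eq:expand}, both $\kappa_{X_i}$ and $\kappa_Y$ lie in $[0,\kappa_{X_iY}]$. So either the linear term or $\kappa_{X_iY}$ has size at least $\Delta_u/8$. By (F4) and (F3),
\begin{align*}
\Pr(\sigma_n\notin O_u)&\le d\bigl(2e^{-\gamma n\Delta_u^2/R^2}+2^{vc}e^{-n\Delta_u/16}\bigr)\\
&\le Cd\,e^{-\gamma n/m_u}.
\end{align*}
Enlarging $C$ covers $n<32m_u$. With $\lambda_u=m_u/p_u\ge2$, equation \eqref{eq:thin} gives $g_u(r)\le Cd\,e^{-\gamma r/\lambda_u}$.

For $L\ge1$ put $r_u=\lceil L\lambda_u\rceil$ and $T=2L\Lambda$. Consider the event that every copy of every active $u$ born by time $T$ has its decision in $O_u$ at all ages $r\ge r_u$. It fails with probability at most $N(T+1)\,Cd\Lambda e^{-\gamma L}$. This is at most $\eta$ when $L$ is a large absolute multiple of $\ln(dN\Lambda/\eta)$.

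Let $t_u$ be the sum of $r_{u'}$ over the strict ancestors $u'$ of $u$. On this event, no active $u$ is created after time $t_u$. Indeed, by induction its parent $u'$ is not created after $t_{u'}$, and so holds its unique optimal attribute from time $t_{u'}+r_{u'}=t_u$ on. Since $t_u+r_u\le T$, the tree is correct from time $T$ on.
\end{proof}

\subsection{Convergence with Ties}

At a tied node, revisions need not be exponentially rare. The next lemma shows that they are still rare enough. A revision requires a difference of gains to be within one step of the threshold, and also to have avoided crossing it earlier. Each requirement costs a factor $n^{-1/2}$.

\begin{lemma}\label{lem:switch}
For every $P$ and every active $u$,
\[
\Pr(\sigma_n\ne\sigma_{n-1})\le C/n,\qquad f_u(r)\le C/r .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, because
\[
p_u\,\Ex\bigl[(1+\mathrm{Bin}(r-1,p_u))^{-1}\bigr]\le1/r .
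\]
For the first, take $n$ large. By Lemma~\ref{lem:node} it suffices to fix distinct $i,j\in O_u$ and bound the probability of $S=\{\sigma_{n-1}=j,\ \sigma_n=i\}$.

Put $H=G_i-G_j$ and $\psi=\psi_i-\psi_j$, so $H(\mu)=\Ex_\mu\psi=0$. Let
\[
W_m=a-\sqrt m\,H(Q_m).
\]
On $S$, let $m_0<n$ be the count at which $j$ was last installed. It had maximal empirical gain then. Together with \eqref{eq:inv}, this gives
\begin{equation}\label{eq:path}
W_{m_0}\ge a,\qquad W_m\ge0\quad(m_0\le m<n),\qquad W_n<0 .
\end{equation}

If $\psi\equiv0$, then $|H(Q_n)|\le C\|Q_n-\mu\|^2$, and (F2) gives $\Pr(W_n<0)\le Ce^{-\gamma\sqrt n}$. Otherwise choose support points $z,z'$ with $\psi(z)>\psi(z')$, and write $e_z$ for the point mass at $z$. Take a small ball $U$ around $\mu$, among laws on its support, with the following properties on the ball of twice the radius: all coordinates are at least $\gamma$; $H$ has bounded first and second derivatives; and its derivative along $e_z-e_{z'}$ is at least $\gamma$.

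By (F2), the event $B$ that $Q_m\in U$ for all $\lfloor n/2\rfloor\le m\le n$ fails with exponentially small probability. On $B$ we have $|H(Q_n)-H(Q_{n-1})|\le C/n$. So by \eqref{eq:path}, $S\cap B$ implies
\[
F=\{Q_{n-1}\in U,\ 0\le W_{n-1}\le C_1/\sqrt n\}
\]
for a suitable constant $C_1$.

\emph{Step 1: $\Pr(F)\le C/\sqrt n$.} Among the first $n-1$ examples, condition on the counts of all points other than $z,z'$. If $F$ is still possible, the count of $z$ is binomial, with at least $\gamma n$ trials and a fixed success probability in $(0,1)$. Each of its values has probability $O(n^{-1/2})$. Within the convex set $U$, raising this count by one raises $H$ by at least $\gamma/n$. Since $F$ confines $H(Q_{n-1})$ to an interval of length $O(1/n)$, only $O(1)$ values qualify.

\emph{Step 2: reversing time.} Let $\mathcal G_m$ be generated by $Q_m,Q_{m+1},\dots$. By exchangeability, given $\mathcal G_m$ the $m$th example $Z_m$ has law $Q_m$. Also
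\[
Q_{m-1}=Q_m+(Q_m-e_{Z_m})/(m-1).
\]
Let $\rho$ be the largest $m\le n-1$ for which $W_m\notin[0,a)$, or $Q_m\notin U$, or $m\le n/2$. This is a stopping time for the reversed filtration. For $\rho<m\le n-1$ we have $|H(Q_m)|\le a/\sqrt m$, and Taylor's theorem gives
\[
\zeta_m:=W_{m-1}-W_m=-\frac{\xi_m}{\sqrt{m-1}}+O(1/n),
\]
where $\xi_m$ is the derivative of $H$ at $Q_m$ along $Q_m-e_{Z_m}$.

The variable $\xi_m$ is bounded and has conditional mean zero. Its values at $Z_m=z$ and $Z_m=z'$ differ by at least $\gamma$, and each case has conditional probability at least $\gamma$. Hence there are constants $C_2,\gamma_2>0$ with
\begin{gather*}
|\zeta_m|\le C_2/\sqrt n,\qquad|\Ex[\zeta_m\mid\mathcal G_m]|\le C_2/n,\\
\Ex[\zeta_m^2\mid\mathcal G_m]\ge\gamma_2/n .
\end{gather*}
Put $\lambda=8C_2/\gamma_2$ and $\phi(x)=1-e^{-\lambda x}$. Since $1-e^{-x}\le x-x^2/4$ for $|x|\le1$,
\begin{multline*}
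\Ex[\phi(W_{m-1})-\phi(W_m)\mid\mathcal G_m]\\
\le e^{-\lambda W_m}\,\frac{\lambda C_2-\lambda^2\gamma_2/4}{n}\le-\frac{\gamma_3}{n},
\end{multline*}
where $\gamma_3=\lambda C_2e^{-\lambda a}$. On $F\in\mathcal G_{n-1}$, optional stopping gives
\[
\Ex\Bigl[\phi(W_\rho)+\gamma_3\frac{n-1-\rho}{n}\Bigm|\mathcal G_{n-1}\Bigr]
\le\phi(W_{n-1})\le\frac C{\sqrt n}.
\]
On $F$ the step bound also gives $\phi(W_\rho)\ge-C/\sqrt n$. Add $C/\sqrt n$ to the variable inside the expectation and apply Markov's inequality. On $F$, this yields
\begin{equation}\label{eq:ruin}
\Pr(W_\rho\ge a\text{ or }\rho\le n/2\mid\mathcal G_{n-1})\le C/\sqrt n .
\end{equation}

\emph{Step 3.} On $S\cap B$, \eqref{eq:path} forces $\rho\ge m_0$, and hence $W_\rho\ge0$. Since $Q_\rho\in U$, the event in \eqref{eq:ruin} must occur. With Step 1, $\Pr(S\cap B)\le C/n$.
\end{proof}

Some ties are harmless, such as one between two identical attributes. For the lower bound, call $P$ \emph{regular} if, at every active $u$, none of the functions $\psi_i$ with $i\in O_u$ is a convex combination of the others.

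Every $P$ of full support is regular. Otherwise some such $\psi_i$ would not depend on $x_i$, and so would be a function of $y$ alone. Summing $\mu(x_i\mid y)=e^{\psi_i}\mu(x_i)$ over $x_i$ would give $\psi_i\equiv0$, although $G_i(\mu)>0$.

\begin{lemma}\label{lem:many}
Let $P$ be regular, $u$ tied and $i\in O_u$. For the copy of $u$ born at time $0$, call an installation of $i$ \emph{late} if it occurs at a count $n\ge\sqrt t$. There is $\gamma>0$ such that, with probability tending to one as $t\to\infty$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item at least $\gamma\ln t$ late installations occur by time $t/2$;
\item each late installation is followed by $\lfloor t^{1/8}\rfloor$ time steps without a change of decision.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $j$ ranging over $O_u\setminus\{i\}$, put
\[
V_n=\sqrt n\,\bigl(G_i(Q_n)-G_j(Q_n)\bigr)_j,\qquad\Psi=(\psi_i-\psi_j)_j .
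\]
Then $\Ex_\mu\Psi=0$, and $V_n=n^{-1/2}\sum_{m\le n}\Psi(Z_m)+o_P(1)$ by \eqref{eq:expand}. Thus $(V_n,V_{2n})$ converges in law to $(N_1,(N_1+N_2)/\sqrt2)$, where $N_1,N_2$ are independent centered Gaussians with the covariance of $\Psi$. This limit has support $\mathcal V\times\mathcal V$, where $\mathcal V$ is the span of the values of $\Psi$.

By regularity, a hyperplane strictly separates $\psi_i$ from the other $\psi_j$. So $\mathcal V$ contains a vector whose coordinates are all positive. In particular, each coordinate of the limit has positive variance.

Let $F_r$ be the event that all coordinates of $V_{4^r}$ are below $-a$ and all coordinates of $V_{2\cdot4^r}$ are above $a$. It is defined by an open set that meets $\mathcal V\times\mathcal V$ and has a null boundary under the limit law. Hence $\Pr(F_r)\to q$ for some $q>0$. Further, $\Pr(F_r\cap F_{r'})\to q^2$ as $\min(r,r'-r)\to\infty$, because deleting the first $2\cdot4^r$ terms changes the later normalized sums by $o_P(1)$. By Chebyshev's inequality, $F_r$ occurs for a fraction $q+o_P(1)$ of the $\Theta(\ln t)$ indices with $\sqrt t\le4^r\le t^{3/4}$.

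With probability tending to one, the count passes $2t^{3/4}$ by time $t/2$, and by Lemma~\ref{lem:node} $\sigma_n\in O_u$ for all $n\ge\sqrt t$. Then \eqref{eq:inv} shows that $F_r$ forces $\sigma_{4^r}\ne i$ and $\sigma_{2\cdot4^r}=i$. Each such $r$ gives a different late installation.

(ii) By (F2), with probability tending to one all $Q_n$ with $n\ge\sqrt t$ lie in a ball on which the gains are Lipschitz. When $i$ is installed at such a count $n$, it has maximal empirical gain. For $n\le m\le n+t^{1/8}$, no decision then leads it by more than $Ct^{1/8}/n\le Cn^{-3/4}$. This is less than $\epsilon_m$ for large $t$.
\end{proof}

Let $M_t$ be the number of times $s\in\{0,\dots,t\}$ at which $\HATT^s$ is incorrect.

\begin{theorem}\label{thm:ties}
Let $P$ have tie depth $k\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Pr(\HATT^t\text{ is incorrect})=O(\ln^{k-1}t/t)$.
\item If $P$ is regular, and in particular if it has full support, then $\Pr(M_t\ge\gamma\ln^kt)\to1$ for some $\gamma>0$. Consequently $\Ex M_t=\Theta(\ln^kt)$, the $O$ in (a) cannot be replaced by $o$, and almost surely $\HATT^t$ is incorrect infinitely often.
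\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $w$ in \eqref{eq:conv}. At most $k$ factors come from tied ancestors. By Lemma~\ref{lem:switch}, each is $O(1/r)$ and has sum $O(\ln t)$ over $r\le t$. By Lemma~\ref{lem:node}, all other factors, including $g_w$, decay exponentially.

Every term has an index $l$ with $r_l\ge t/(h+1)$. For each choice of $l$, bound that factor by its supremum over this range and sum the other factors freely. The result is $O(t^{-1}\ln^{k-1}t)$ if $u_l$ is a tied ancestor, and is exponentially small otherwise.

(b) Take a path $u_0,\dots,u_h=w$ to an active node with $k$ tied ancestors. Let $k_l$ count the tied nodes among $u_l,\dots,u_{h-1}$. Let HATT grow a subtree from the copy of $u_l$ born at time $s$. Write $M^{l,s}(t)$ for the number of ages in $\{0,\dots,t\}$ at which this subtree contains an active node with a non-optimal decision. Its law does not depend on $s$. We show by downward induction on $l$ that, for some $\gamma_l>0$,
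\begin{equation}\label{eq:ind}
\Pr\bigl(M^{l,0}(t)\ge\gamma_l\ln^{k_l}t\bigr)\to1 .
\end{equation}
For $l=h$ this holds with $\gamma_h=1$, as $w$ is a leaf at age $0$.

Suppose $u_l$ is not tied. By Lemma~\ref{lem:node} and Borel--Cantelli, it installs its optimal attribute permanently at an almost surely finite time $\tau$. Then $M^{l,0}(t)\ge M^{l+1,\tau}(t-\tau)$ for $t\ge\tau$. With $\gamma_l=\gamma_{l+1}/2$ and any fixed $s_0<t$, the event in \eqref{eq:ind} fails with probability at most
\[
\Pr(\tau>s_0)+\sum_{s\le s_0}\Pr\bigl(M^{l+1,s}(t-s)<\gamma_l\ln^{k_l}t\bigr).
\]
Let $t\to\infty$ and then $s_0\to\infty$.

Suppose $u_l$ is tied, and apply Lemma~\ref{lem:many} to the attribute that leads to $u_{l+1}$. Put $\ell=\lfloor t^{1/8}\rfloor$. Let $\tau_1,\tau_2,\dots$ be the times of the late installations; these are stopping times. Call an index $b$ bad if $\tau_b<\infty$ and
\[
M^{l+1,\tau_b}(\ell)<\gamma_{l+1}\ln^{k_l-1}\ell .
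\]
The stream after a stopping time is a fresh i.i.d.\ stream. By induction, each index is therefore bad with probability $o(1)$, uniformly in $b$. By Markov's inequality, with probability tending to one at most half of the first $\lfloor\gamma\ln t\rfloor$ indices are bad.

On the event of Lemma~\ref{lem:many}, the corresponding windows $[\tau_b,\tau_b+\ell]$ are disjoint and lie in $[0,t]$, and the new child survives throughout each. Adding their contributions proves \eqref{eq:ind}.

The case $l=0$ is the first claim. Summing (a) over time gives the matching upper bound on $\Ex M_t$. A little-$o$ bound in (a) would give $\Ex M_t=o(\ln^kt)$, a contradiction. Finally, $M_t$ is nondecreasing and tends to infinity in probability, so it does so almost surely.
\end{proof}

\subsection{Convergence on Every Distribution}\label{sec:ordered}

\emph{Ordered HATT} arranges the decisions as $\emptyset,1,\dots,d$ and lets $\sigma_n$ be the \emph{first} available decision that satisfies \eqref{eq:inv}. As before, a change of decision discards everything below the node, and new children start empty. The threshold $\epsilon_n$ now shrinks more slowly.

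\begin{theorem}\label{thm:ordered}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\omega(t)=o(t)$ there are thresholds $\epsilon_n$, depending only on $\omega$, such that the trees $\mathcal T^t$ of Ordered HATT satisfy
\[
\Pr(\mathcal T^s\ne DT_*\text{ for some }s\ge t)\le e^{-\omega(t)}
\]
for every $P$ and all $t\ge t_0(P)$. They converge to $DT_*$ almost surely, and Theorem~\ref{thm:exp}(a) holds for them too.
\item If $P$ has full support and more than one batch tree, no consistent learner has trees $\mathcal T^t$ with $\Pr(\mathcal T^t\ne\mathcal T^{t-1})\le Ce^{-\gamma t}$ for all $t$. In particular, $\omega$ cannot be linear in (a), whatever the algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Enlarging $\omega$, we may take it nondecreasing, at least $1$ and unbounded. Set
\[
\epsilon_n=\sup_{m\ge n}\,(\omega(m)/m)^{1/4}.
\]
Then $\epsilon_n\downarrow0$ and $t\epsilon_t^2\ge\sqrt{t\,\omega(t)}$, which grows faster than $\omega(t)+\ln t$.

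Let $u$ be any node of $DT_*$ with $p_u>0$; the other nodes receive no examples and remain leaves. Its decision $i_u$ in $DT_*$, possibly $\emptyset$, is the first maximizer of $G_j(\mu)$. Take $n$ so large that every non-maximizer trails by more than $2\epsilon_n$. If all empirical gains are within $\epsilon_n/2$ of their true values, the decisions satisfying \eqref{eq:inv} are exactly the true maximizers, and $\sigma_n=i_u$.

The gains are bounded, and smooth near $\mu$, so $|G_j(Q_n)-G_j(\mu)|\le C\|Q_n-\mu\|$. By (F2), for all $n\ge1$,
\[
\Pr(\sigma_n\ne i_u)\le Ce^{-\gamma n\epsilon_n^2}.
\]
Since $\epsilon_n\ge\epsilon_t$ for $n\le t$, \eqref{eq:thin} bounds the probability of a decision other than $i_u$ at age $r\le t$ by $Ce^{-\gamma r\epsilon_t^2}$. A bound of the same form follows for a change at age $r$.

Apply the proof of Lemma~\ref{lem:restart} to the nodes of $DT_*$, with $\{i_u\}$ in place of $O_u$. It gives
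\[
\Pr(\mathcal T^t\ne DT_*)\le C(t+1)^de^{-\gamma t\epsilon_t^2}\le t^{-2}e^{-\omega(t)}
\]
for large $t$. Summing over later times proves the stated bound and almost sure convergence. The proof of Theorem~\ref{thm:exp}(a) used only \eqref{eq:inv}, $\epsilon_n\to0$ and the way children restart, so it applies unchanged.

(b) Suppose such a bound holds. For each $Q$ with $Q\le e^{\gamma/2}P$ pointwise, the probability of a change at time $t$ under $Q$ is at most $Ce^{-\gamma t/2}$. Fix $t_1$ with $\sum_{t>t_1}Ce^{-\gamma t/2}\le1/4$. For each generic such $Q$, consistency then gives $\mathcal T^{t_1}=DT_*(Q)$ with $Q$-probability at least $3/4$.

Let $u$ be a tied node of least depth, and let $j\in O_u$. The ancestors of $u$ keep their unique optimal attributes under small perturbations. By Lemma~\ref{lem:perturb}, there are thus generic $Q\to P$ for which $DT_*(Q)$ splits $u$ on $j$. As $t_1$ is fixed, $\mathcal T^{t_1}$ splits $u$ on $j$ with $P$-probability at least $3/4$. This cannot hold for two different $j$.
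\end{proof}

Ordered HATT is therefore universally consistent. By Theorem~\ref{thm:exp}(b), it has the best exponent among such learners on every generic distribution at once.

\subsection{Time and Space Complexity}

\textbf{Space Complexity:} Theorems~\ref{thm:exp} and~\ref{thm:ties} require no change to HATT. Ordered HATT keeps the same $O(dvc)$ counts per node, and stores no examples or alternative subtrees.

\textbf{Time Complexity:} Ordered HATT computes the same gains and scans them once more. Given the thresholds, an example costs $O(hdvc)$ operations in a tree of height $h$, as for HATT \cite{efdt}. For $\omega(t)=t^\beta$ with $0<\beta<1$, the threshold is simply $\epsilon_n=n^{-(1-\beta)/4}$.

\section{Related Work}\label{sec:related}

The closest result is the convergence lemma of \cite{efdt}. It is restated, with the same assumption and no rate, in the later study of HATT in ensembles \cite{eager}. We know of no stronger convergence guarantee for HATT.

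Much of the theory for HT concerns the validity of its split test. Rutkowski et al.\ \cite{rutkowski} and Matuszyk et al.\ \cite{matuszyk} correct its use of Hoeffding's inequality. De Rosa and Cesa-Bianchi \cite{derosa} derive confidence intervals for several criteria and bound the probability of classifying through a suboptimal split. Amoukou et al.\ \cite{amoukou} point out that repeated fixed-sample tests can make a false split certain. They give anytime-valid control of splits with no predictive advantage, along with bounds on commitment time. K\"obschall et al.\ \cite{ort} add a complexity penalty to the test. These works decide when to commit to a split. We analyze what happens to the whole tree when splits are revised, and our error probabilities tend to zero for a fixed $\delta$.

Discarding subtrees goes back to ID4 \cite{id4}. Utgoff \cite{utgoff} observed that ID4 can thrash when the ranking of attributes does not stabilize. Theorem~\ref{thm:ties} measures this effect for HATT. His ID5R, and fully dynamic trees \cite{bressan}, avoid the loss of information by retaining examples. The slow rate in Theorem~\ref{thm:ties} does not apply to such learners.

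The quantity $J_u$ is an analogue of the crossover rate of empirical mutual informations, which Tan et al.\ \cite{tan} use to find the error exponent of batch Chow--Liu learning. The change of measure in Theorem~\ref{thm:exp}(b) is Bahadur's \cite{bahadur}. What we add is that a one-pass learner attains this bound despite its restarts. Lemma~\ref{lem:switch} combines classical tools, reverse martingales and a gambler's-ruin estimate; see \cite{siegmund} for related boundary-crossing problems.

Slowly shrinking tolerances are a standard way to make finitely many testing errors \cite{cover,demboperes}, and Ordered HATT borrows that idea. The separation between exponential and near-exponential rates in Theorem~\ref{thm:ordered} has a counterpart for excess risk in universal agnostic learning \cite{hanneke}.

\section{Performance}\label{sec:performance}

We compare the learners analytically, in two settings.

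\textbf{Permanent splits}: Let $P$ have full support, and let attribute $j$ be non-optimal at the root. Suppose a learner never revises its root and, like HT, selects $j$ on some finite sequence of examples. That sequence has positive probability, so the learner spends $\Omega(t)$ of the first $t$ steps on an incorrect tree in expectation. The corresponding figure is $\Theta(\ln^kt)$ for HATT and $O(1)$ for Ordered HATT.

\textbf{A conjunction}: Let $X$ be uniform on $\{0,1\}^d$ with $d\ge2$, let $Y=X_1\wedge\dots\wedge X_d$, and take $D=d$. The active nodes are those of depth below $d$ at which all tested bits equal $1$. By symmetry all remaining attributes tie, so $k=d-1$.

This distribution is regular. At a tied node, consider the example whose only zero is bit $i$. There $e^{\psi_i}=1/\mu(Y=0)$, whereas $e^{\psi_j}=\mu(Y=0\mid X_j=1)/\mu(Y=0)$ is smaller for every other available $j$.

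An incorrect tree has an impure leaf here, so with majority-class leaves its error rate is at least $2^{-d}$. By Theorem~\ref{thm:ties}, for every fixed $\delta$, HATT makes $\Omega(\ln^{d-1}t)$ prequential mistakes in expectation on this noiseless concept.

Ordered HATT makes $O(1)$. It differs from $DT_*$ at finitely many steps in expectation. During each stretch in which it equals $DT_*$, it can err only on the first example at each of the $d+1$ pure leaves.

\section{Conclusions}

Without ties, HATT converges almost surely, and discarding subtrees costs it nothing in the error exponent. With ties, it is still correct with probability tending to one. Under full support, however, each nested tie multiplies the expected time spent on incorrect trees by a factor of order $\ln t$. Preferring the first nearly best decision, under a slower threshold, gives almost sure convergence on every distribution.

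Our results cover information gain on nominal attributes, with a test after every example. The lower bound at ties is for the error summed over time; we have not shown that it holds at each individual $t$. That question, and numeric attributes with a continuum of split points, remain open.

\end{document}
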